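\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EFX}{\mathrm{EFX}}
\newcommand{\EFkX}{\mathrm{EFkX}}
\setlist{itemsep=2pt,topsep=4pt}

\title{\bfseries The Limits of EFX Chore Division under Binary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely envy-freeness up to any chore ($\EFX$) can be approximated when every marginal cost is zero or one. Barman, Narayan, and Verma showed that, under binary supermodular costs, no approximation of $\EFX$, or of its $k$-chore relaxation $\EFkX$, can be guaranteed together with Pareto efficiency. We show that, with sufficiently many agents, the impossibility holds without any efficiency requirement. For each fixed $k$, there are $n$-agent binary supermodular instances in which every $\beta$-$\EFkX$ allocation has $\beta=O(\log n/n)$.

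For the class of all costs with binary marginals, we determine the optimal $\EFX$ factor: it is exactly $1/(n-2)$ for every $n\ge3$. In particular, under binary marginals, $\EFX$ allocations always exist for three agents and can fail to exist for four. The tight examples are superadditive, and for $n\ge4$ the factor $1/(n-2)$ is attained in polynomial time with value queries. It follows that our bound for supermodular costs is tight up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Envy is often unavoidable when indivisible chores are divided among agents. Envy-freeness up to any chore ($\EFX$) asks that an agent's envy disappear whichever chore she drops from her bundle. When this cannot be achieved, one may let her drop any $k$ chores and discount her remaining cost by a factor $\beta\le1$. The resulting notion is called $\beta$-$\EFkX$.

Costs with \emph{binary marginals}, where each additional chore costs zero or one, appear well suited to such guarantees. Goods with binary marginals always admit an $\EFX$ allocation~\cite{BSY}. Chores with binary marginals admit an envy-free allocation of all but $n-1$ of the chores, where $n$ is the number of agents~\cite{TWYZ}.

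Barman, Narayan, and Verma~\cite{BNV} studied the binary \emph{supermodular} costs, which express complementarity among chores. They obtained Pareto efficient allocations satisfying each of several fairness notions, and proved two results on $\EFX$. First, for every $\beta>0$ and $k\ge1$, Pareto efficiency is incompatible with $\beta$-$\EFkX$. Second, for identical costs with binary marginals, their Add-and-Fix algorithm finds an $\EFX$ allocation in polynomial time. Their negative example has identical costs, so the obstacle there is efficiency. Lin, Liu, Tao, and Zhou~\cite{LLTZ} recently showed that exact $\EFX$ can fail by itself when the costs differ.

This leaves the question of how much of the Add-and-Fix guarantee survives for nonidentical costs. We show that a factor linear in $n$ is lost, and we find this factor exactly.

\subsection{Our Results}

Our first result removes Pareto efficiency from the impossibility theorem of~\cite{BNV}. For every $\beta>0$ and $k\ge1$, there is a binary supermodular instance with no $\beta$-$\EFkX$ allocation. For fixed $k$ and $n$ agents, no factor better than $O(\log n/n)$ can be guaranteed (Theorem~\ref{thm:super}). The costs are simple: each agent sorts the chores into two categories, and the first $k$ chores of each category are free for her.

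Next, we construct superadditive costs with binary marginals under which every $\beta$-$\EFkX$ allocation with $\beta>0$ satisfies
\[
\frac1\beta\ \ge\ \left\lceil\frac{n-1}{2k-1}\right\rceil-k
\]
(Theorem~\ref{thm:tight}). For $k=1$, the right-hand side is $n-2$.

We then show that $n-2$ is the right answer. For arbitrary costs with binary marginals and $n\ge4$, a $\frac1{n-2}$-$\EFX$ allocation can be computed in polynomial time (Theorem~\ref{thm:alg}). For $n=3$, an exact $\EFX$ allocation exists (Theorem~\ref{thm:three}). Thus four is the least number of agents for which $\EFX$ can fail under binary marginals. The table lists the best factor $\beta$ that can be guaranteed for $n\ge3$ agents.

\begin{center}
\begin{tabular}{lcc}
\hline
Costs with binary marginals & $\EFX$ & $\EFkX$, fixed $k$\\
\hline
arbitrary, or superadditive & exactly $1/(n-2)$ & $\Theta(1/n)$\\
supermodular & $\Omega(1/n)$ and $O(\log n/n)$ & $\Omega(1/n)$ and $O(\log n/n)$\\
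\hline
\end{tabular}
\end{center}

Both constructions are probabilistic. We do not close the logarithmic gap for supermodular costs, nor do we determine the optimal dependence on $k$.

\subsection{Additional Related Work}

\noindent\textbf{\textit{Binary marginals.}}
The closest negative result is that of Lin et al.~\cite{LLTZ}, who rule out exact $\EFX$ for binary XOS and binary supermodular costs using a word gadget with $18$ agents and $53$ chores.\footnote{We did not have access to the full text of~\cite{LLTZ}. Its result is also reported in~\cite{Chr}.} The case $k=1$ of our first construction, where each chore is a binary word indexed by the agents, is in the same spirit. To our knowledge, no bound deteriorating with $n$ was known for binary marginals.

The closest positive results are due to Tao, Wu, Yu, and Zhou~\cite{TWYZ}. Besides the partial allocation mentioned above, they obtain $\EFX$ for binary cancelable costs and $\frac12$-$\EFX$ for binary submodular costs. Our Lemma~\ref{lem:grow} is their update rule. Shah and Verma~\cite{SV} establish a form of $\EFX$ when the costs themselves take only the values $0$ and $1$. Like their peel-and-match algorithm, ours uses Hall's condition to recurse on a smaller set of agents.

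\medskip
\noindent\textbf{\textit{Other cost functions.}}
Christoforidis and Santorinaios~\cite{CS} rule out any fixed approximation of $\EFX$ for three agents with superadditive costs, using marginals of very different sizes. For additive costs, $\EFX$ can fail with four or more agents~\cite{HT}, while $\frac12$-$\EFX$ allocations always exist~\cite{GM}. Further inapproximability results appear in~\cite{Chr}.

\medskip
\noindent\textbf{Organization of This Paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lower} gives the two constructions. Section~\ref{sec:states} develops tools for partial allocations. Section~\ref{sec:upper} uses them to prove the matching guarantees.

\section{Notations and Preliminaries}\label{sec:prelim}

There are agents $[n]$ and chores $[m]$. An \emph{allocation} $(A_1,\dots,A_n)$ partitions all the chores into possibly empty bundles. We abbreviate $S\cup\{t\}$ to $S+t$ and $S\setminus\{t\}$ to $S-t$, and we write $x^+=\max\{x,0\}$.

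\medskip
\noindent\textbf{Cost functions.}
Throughout, each cost function satisfies $c_i(\emptyset)=0$ and has binary marginals: $c_i(S+t)-c_i(S)\in\{0,1\}$. It is \emph{supermodular} if the marginal of $t\notin S$ is nondecreasing in $S$. It is \emph{superadditive} if $c_i(S\cup T)\ge c_i(S)+c_i(T)$ for disjoint $S,T$. A set is \emph{free} for an agent if it costs her zero, and \emph{costly} otherwise. Algorithms access costs through value queries.

\medskip
\noindent\textbf{Fairness.}
Let $\beta\in(0,1]$. Following~\cite{BNV}, an allocation is $\beta$-$\EFkX$ if
\[
\beta\,c_i(A_i\setminus T)\le c_i(A_j)\qquad\text{for all agents $i,j$ and all $T\subseteq A_i$ with $|T|=k$.}
\]
The case $k=1$ is $\beta$-$\EFX$, and $\EFX$ means $1$-$\EFX$. By monotonicity, $\beta$-$\EFX$ implies $\beta$-$\EFkX$ for every $k$.

\medskip
\noindent\textbf{The local lemma.}
We use the following form of the Lov\'asz local lemma~\cite{EL}. It follows from~\cite[Lemma~5.1.1]{AS} by giving each event $E$ the weight $2\Pr[E]$.

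\begin{lemma}\label{lem:lll}
Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that, for each event $E$, the events sharing a variable with $E$, including $E$ itself, have total probability at most $1/4$. Then with positive probability none of the events occurs.
\end{lemma}

\section{Nonexistence of Approximately $\EFX$ Allocations}\label{sec:lower}

In both constructions, no agent can take more than some number $r$ of chores for free, and there are $\Omega(n)$ more than $nr$ chores. An agent who takes more than $r$ chores still has positive cost after dropping a suitable $k$ of them. She must therefore find every bundle costly. We arrange that few agents can do so at once, so the entire surplus falls on those few.

\subsection{Binary Supermodular Costs}

Fix $n\ge2$ and $k\ge1$, and let $m=2kn+\lfloor n/2\rfloor$. Given sets $P_1,\dots,P_n\subseteq[m]$, define
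\begin{equation}\label{eq:cost}
c_i(S)=(|S\cap P_i|-k)^++(|S\setminus P_i|-k)^+ .
\end{equation}
These costs are binary supermodular. Call a set \emph{small} if it has at most $2k$ chores, and \emph{large} otherwise. Put $D=4k^{3/2}\ln(9kn)$ and $s=\lceil n/(2k)\rceil$.

\begin{lemma}\label{lem:random}
The sets $P_i$ can be chosen so that, for any $s$ pairwise disjoint small sets, fewer than $D$ agents find all of them costly.
\end{lemma}
\begin{proof}
Choose the $P_i$ independently and uniformly at random. A fixed small set lies in a fixed set of size $2k$, and it is free for $i$ if $P_i$ splits the latter evenly. This has probability $\binom{2k}{k}4^{-k}\ge 1/(2\sqrt k)$.

The events that a set is costly for an agent are independent across agents and across disjoint sets. So $\lceil D\rceil$ given agents find $s$ given disjoint small sets all costly with probability at most $e^{-Ds/(2\sqrt k)}=(9kn)^{-2ks}$. There are at most $2^n\le2^{2ks}$ choices of agents and at most $(m+1)^{2ks}\le(3kn)^{2ks}$ choices of sets. The probability of failure is thus at most $(2/3)^{2ks}<1$.
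\end{proof}

\begin{theorem}\label{thm:super}
For all $n\ge2$ and $k\ge1$, there is an $n$-agent instance with binary supermodular costs in which every $\beta$-$\EFkX$ allocation satisfies
\[
\frac1\beta>\frac{\lfloor n/2\rfloor}{4k^{5/2}\ln(9kn)}-1 .
\]
In particular, for every $\beta\in(0,1]$ and $k\ge1$, some binary supermodular instance has no $\beta$-$\EFkX$ allocation.
\end{theorem}
\begin{proof}
Use the costs~\eqref{eq:cost} with the sets from Lemma~\ref{lem:random}, and consider a $\beta$-$\EFkX$ allocation. If $A_i$ is large, it has $k+1$ chores on one side of $P_i$ and at least $k$ further chores. Dropping $k$ of the latter leaves a positive cost. Hence, every holder of a large bundle finds every bundle costly.

Some bundle is large, since $m>2kn$. So every bundle is costly for someone and has at least $k+1$ chores. If $\sigma$ bundles are small, then $m\ge(2k+1)n-k\sigma$, which gives $\sigma\ge s$. By Lemma~\ref{lem:random}, fewer than $D$ bundles are large.

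The quantities $|A_i|-2k$ sum to at least $\lfloor n/2\rfloor$ over the large bundles, so one of them exceeds $\lfloor n/2\rfloor/D$. Since $c_i(S)\ge|S|-2k$, the holder of this bundle has cost more than $\lfloor n/2\rfloor/D-k$ after dropping $k$ chores. A small bundle costs her at most $k$. Thus $\beta(\lfloor n/2\rfloor/D-k)<k$, which is the stated bound.
\end{proof}

\subsection{Binary Superadditive Costs}

Without supermodularity, a single small bundle can limit the number of overloaded agents. For $k=1$, the next lemma is the classical use of the local lemma to find polychromatic colorings~\cite{EL}.

\begin{lemma}\label{lem:color}
Fix $n\ge2$ and $k\ge1$. For all sufficiently large $r$ and $m=nr+n-1$, one can color some of the $(r+1-k)$-subsets of $[m]$, each with one color from $[n]$, so that
\begin{enumerate}[label=(\roman*)]
\item every $(r+1)$-set contains a subset of each color, and
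\item every $r$-set contains at most $2k-1$ colored subsets.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=\binom{r+1}{k}$ and $\pi=(\ln r)^2/K$, so $n\pi\le1$ for large $r$. Independently for each $(r+1-k)$-set, choose each color with probability $\pi$, and no color with probability $1-n\pi$.

A given $(r+1)$-set misses a given color with probability $(1-\pi)^K\le e^{-(\ln r)^2}$. A given $r$-set has $kK/(r+1)$ subsets of the relevant size, so it violates (ii) with probability at most $(nk(\ln r)^2/r)^{2k}$.

Each of these bad events depends on at most $K$ variables. Each variable affects at most $nm^k$ events of the first kind and $m^{k-1}$ of the second. The sums in Lemma~\ref{lem:lll} are therefore at most
\[
K\left(nm^ke^{-(\ln r)^2}+m^{k-1}\Big(\frac{nk(\ln r)^2}{r}\Big)^{2k}\right).
\]
Since $K=O(r^k)$ and $m=O(r)$, this tends to zero as $r\to\infty$.
\end{proof}

\begin{theorem}\label{thm:tight}
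For all $n\ge2$ and $k\ge1$, there is an $n$-agent instance with superadditive costs and binary marginals in which every $\beta$-$\EFkX$ allocation satisfies $1/\beta\ge\lceil (n-1)/(2k-1)\rceil-k$. For $k=1$ and $n\ge3$, this says that $\beta\le1/(n-2)$.
\end{theorem}
\begin{proof}
Take the coloring of Lemma~\ref{lem:color} with $r\ge2k$, and define
\[
c_i(S)=\begin{cases}
|S|-r&\text{if }|S|>r,\\
1&\text{if $|S|\le r$ and $S$ contains a set of color $i$},\\
0&\text{otherwise.}
\end{cases}
\]
The marginals are binary. Every set satisfies $c_i(S)\ge|S|-r$, and every costly set satisfies $c_i(S)\le|S|-r+k$. For disjoint costly sets, this gives
\[
c_i(S)+c_i(T)\le|S|+|T|-2r+2k\le c_i(S\cup T).
\]
Together with monotonicity, this proves superadditivity.

Consider a $\beta$-$\EFkX$ allocation. As $m<n(r+1)$, some bundle $A_j$ has at most $r$ chores. If $|A_i|>r$, then by (i) agent $i$ can drop $k$ chores and retain a set of color $i$. Hence $c_i(A_j)>0$, so $A_j$ contains a set of color $i$. By (ii), at most $2k-1$ agents have more than $r$ chores.

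One of these agents has at least $r+\lceil(n-1)/(2k-1)\rceil$ chores. Her cost after dropping $k$ of them is at least $\lceil(n-1)/(2k-1)\rceil-k$, while $A_j$ costs her $1$.
\end{proof}

\section{Envy-Free Partial Allocations}\label{sec:states}

We now turn to the matching guarantees, for arbitrary costs with binary marginals. We work with envy-free partial allocations without fixing who holds which bundle.

\begin{definition}
Fix a set $N$ of $\nu$ agents with integer \emph{thresholds} $\ell_i\ge0$. A set $S$ is \emph{light} for $i$ if $c_i(S)\le\ell_i$, and \emph{heavy} otherwise. A \emph{state} on $N$ consists of these thresholds, bundles $B_1,\dots,B_\nu$, and a \emph{pool} $U$, all pairwise disjoint, such that
\begin{enumerate}[label=(\roman*)]
\item $c_i(B_j)\ge\ell_i$ for all $i$ and $j$, and
\item the bipartite graph joining each agent to her light bundles has a perfect matching.
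\end{enumerate}
Its \emph{level} is $\sum_i\ell_i$. A nonempty set $N'\subsetneq N$ is \emph{tight} if it is adjacent to exactly $|N'|$ bundles. A state with no tight set is \emph{flexible}.
\end{definition}

In a state on $[n]$, the pool consists of all chores outside the bundles. Empty bundles with zero thresholds form a state. A state with an empty pool gives an envy-free allocation.

A tight set $N'$, its adjacent bundles, and the pool form a state on $N'$. This state is flexible if $N'$ is an inclusion-minimal tight set. The other agents are matched to bundles that are heavy for all of $N'$. Minimal tight sets can be found in polynomial time from the strongly connected components of the digraph obtained by contracting a perfect matching.

\begin{lemma}\label{lem:hall}
If the agents other than $i$ cannot be matched to the bundles other than $B$, then $B$ is adjacent to a tight set.
\end{lemma}
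\begin{proof}
By Hall's theorem, some $N'\subseteq N-i$ has fewer than $|N'|$ neighbors other than $B$. It has at least $|N'|$ neighbors in total, so it is tight and adjacent to $B$.
\end{proof}

Consequently, in a flexible state, a perfect matching survives the replacement of one bundle by any set that is light for some agent.

\begin{lemma}[Growth step, after~\cite{TWYZ}]\label{lem:grow}
Let $N'$ be a tight set or $N$ itself, and suppose $|U|\ge|N'|$. By moving pool chores into bundles, we can obtain in polynomial time a state with a smaller pool, in which each threshold is unchanged or larger by one. If no threshold changes, tight sets remain tight.
\end{lemma}
\begin{proof}
Let $N''\subseteq N'$ be a minimal tight set, or let $N''=N$ if the state is flexible. Choose distinct chores $e_j\in U$ for the bundles $B_j$ adjacent to $N''$.

If some $B_j+e_j$ is light for a member of $N''$, move only $e_j$. Lemma~\ref{lem:hall}, applied on $N''$, provides a perfect matching. No edge is created, so tight sets remain tight.

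Otherwise, move every $e_j$. All bundles now cost at least $\ell_i+1$ to each $i\in N''$. Raise the thresholds of these agents by one, and keep the old matching.
\end{proof}

The second operation adapts Add-and-Fix~\cite{BNV}. It tries to add a chore to a bundle and then removes other chores, using the costs of one designated agent $q$ to decide which.

\begin{algorithm}[ht]
\caption{\textsc{Add-and-Trim}}\label{alg:trim}
\textbf{Input:} A state on $\nu\ge2$ agents, an agent $q$, and an integer $L\ge\max\{|U|,\nu-1\}$.\\
Stop as soon as the current state has $|U|\le L$ and has an empty pool or a tight set.
\begin{enumerate}
\item Choose $e\in U$ and a bundle that is light for $q$. Name this bundle $B_1$.
\item If $B_1+e$ is light for some agent, move $e$ into $B_1$ and go to Step 1.
\item If $B_1+e-t$ is light for $q$ for every $t\in B_1$, stop. Otherwise, choose $t\in B_1$ for which it is heavy for $q$.
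\item If $B_1+e-t$ is light for some agent, exchange $t$ with $e$ and go to Step 1.
\item Move $t$ from $B_1$ to $U$. If $|U|\le L$, go to Step 3.
\item Choose distinct $e_2,\dots,e_\nu\in U-e$. If some $B_j+e_j$ is light for some agent, move that $e_j$ into $B_j$ and go to Step 3. Otherwise, move $e$ into $B_1$ and each $e_j$ into $B_j$, raise all thresholds by one, and stop.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:trim}
Algorithm~\ref{alg:trim} runs in polynomial time and ends in a state of one of the following types.
\begin{enumerate}[label=(\Alph*)]
\item The thresholds are unchanged, $|U|\le L$, and the pool is empty or there is a tight set.
\item Every threshold is larger by one, and $|U|\le L-\nu+1$.
\item The thresholds are unchanged, $|U|\le L$, and the state is flexible. For some bundle $B_1$ and $e\in U$, the set $S=B_1+e$ is heavy for everyone, while $S-t$ is light for $q$ for every $t\in S$.
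\end{enumerate}
If some bundle is initially heavy for $q$, then in types (A) and (C) some bundle still is.
\end{lemma}
\begin{proof}
Steps 1--4 are executed only on flexible states with $|U|\le L$, and $B_1+e$ is heavy for everyone throughout Steps 3--6. By binary marginals, the new bundle in Step 4 costs each agent at least her threshold. The same holds in Step 5, since there $B_1+e-t$ is heavy for everyone.

Step 5 only adds edges to the graph, so it preserves flexibility. Lemma~\ref{lem:hall} therefore provides a perfect matching after each single-bundle change in Steps 2, 4, and 6. Step 6 starts with $|U|=L+1\ge\nu$, so the chores $e_j$ exist. It either restores $|U|=L$ or produces type (B). Stopping in Step 3 produces type (C).

Only bundles that are light for $q$ lose chores. So the number of bundles heavy for $q$ never decreases, and each exchange in Step 4 increases it. Between exchanges, Step 2 shrinks the pool at most $m$ times, and then Step 5 shrinks $B_1$ at most $m$ times. Hence there are $O(\nu m)$ steps.
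\end{proof}

In type (C), we say that $q$ \emph{retires} with $S$. By flexibility, the other bundles and the pool $U-e$ form a state on $N-q$.

\section{Matching Guarantees}\label{sec:upper}

\subsection{Four or More Agents}

Throughout this subsection, $n\ge4$ and $\gamma=n-2\ge2$. A state of level $\lambda$ with $|U|\le(\gamma-1)\lambda$ has a \emph{direct completion}: each agent takes her matched bundle and at most $(\gamma-1)\ell_i$ pool chores. Then $c_i(A_i)\le\gamma\ell_i\le\gamma c_i(A_j)$ for all $i,j$. The difficulty therefore lies in states of low level.

Call an allocation of a state's chores among its agents \emph{safe} if
\[
c_i(A_i-t)\le\gamma\min\{\ell_i+1,\ c_i(A_j)\}\qquad\text{for all $i,j$ and $t\in A_i$.}
\]
Safety is preserved when we adjoin an agent of threshold zero who retired. It is also preserved when we adjoin the agents outside a tight set, with their matched bundles, provided that their thresholds are zero. Indeed, the added agents have cost zero after any removal, and their bundles are heavy for the original agents.

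\begin{lemma}\label{lem:safe}
Given a state of level at most one with $|N|\le n-1$ and $|U|\le n-2$, a safe allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
We use induction on $|N|$. A single agent takes everything, at cost at most $\ell_i+\gamma\le\gamma(\ell_i+1)$. Otherwise, run Algorithm~\ref{alg:trim} with $L=\gamma$ and an agent $q$ of threshold zero.

In type (B), the pool has at most $\gamma-1$ chores, and the direct completion is safe for the original thresholds. In type (C), agent $q$ retires and we recurse. In type (A), we are done if the pool is empty, so let $N'$ be tight. At level zero, recurse on $N'$. At level one, if $|U|=\gamma$, then $|U|\ge|N'|$ and we apply one growth step. Now $|U|\le\gamma-1$ and no threshold has risen by more than one, so the direct completion is safe.
\end{proof}

At level one, write $p$ for the agent of threshold one and $Z$ for the set of the other agents.

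\begin{lemma}\label{lem:exit}
A $\frac1\gamma$-$\EFX$ allocation can be computed in polynomial time from a state on $[n]$ that has
\begin{enumerate}[label=(\roman*)]
\item level at least two, or
\item level one and $|U|\le n-3$, or
\item level one and a tight set other than $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply growth steps until $|U|\le\gamma+1$. If the level is at least three, complete directly, since $\gamma+1\le3(\gamma-1)$. Otherwise, run Algorithm~\ref{alg:trim} with $L=n-1$ and an agent $q$ of threshold zero. Type (B) has an empty pool. In type (A) after at most one growth step, and in type (C) after $q$ retires, the level is at least two and $|U|\le\gamma\le2(\gamma-1)$. Complete directly.

(ii) Complete directly.

(iii) Let $N'\ne Z$ be tight, and apply growth steps while $|U|\ge|N'|$. If the level rises, use (i). Otherwise, $N'$ remains tight and $|U|\le|N'|-1$. If $|N'|\le n-2$, use (ii). If $|N'|=n-1$, the agent outside $N'$ has threshold zero, and we apply Lemma~\ref{lem:safe} on $N'$.
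\end{proof}

In the remaining case, giving the pool to $p$ may leave her with cost $n-1$ after a removal, which is one too many. The next proof uses the chore that witnesses this failure to make progress.

\begin{lemma}\label{lem:last}
A $\frac1\gamma$-$\EFX$ allocation can be computed in polynomial time from a state on $[n]$ of level one in which $Z$ is tight and $|U|\le n-2$.
\end{lemma}
\begin{proof}
The thresholds stay fixed in this proof. We stop whenever Lemma~\ref{lem:exit} applies. So we may assume that every state on $[n]$ that we meet has at least $n-2$ pool chores and no tight set other than $Z$.

Call a set that is costly for $p$ \emph{open} if it is free for some member of $Z$, and \emph{closed} otherwise. A state in which $B_2,\dots,B_n$ are open has two properties.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Any $n-1$ agents can be matched to $B_2,\dots,B_n$.} Otherwise, by Lemma~\ref{lem:hall}, $Z$ is tight and adjacent to $B_1$. But then $Z$ is adjacent to all $n$ bundles, a contradiction.
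\item \emph{If $j\ge2$, $e\in U$, and $B_j+e$ is open, then moving $e$ into $B_j$ gives a state.} If $B_1$ is open, apply (F1) with $B_j$ in the role of $B_1$. If $B_1$ is closed, then $Z$ is a minimal tight set, and the state on $Z$ is flexible.
\end{enumerate}

We maintain a partition $(S,B_2,\dots,B_n,V)$ of the chores, with every $B_j$ open and $|V|\le n-1$. We also maintain a set $C\subseteq S$ with $|S\setminus C|\le1$ such that $C,B_2,\dots,B_n$ are the bundles of a state. By (F1), when only $S$ and $V$ change, it suffices that the new $C$ is costly for $p$ and light for someone. Fix $q\in Z$. We use three operations, each for a closed $S$.

\smallskip
\emph{Absorb} (when $|V|=n-1$). Write $V=\{e_2,\dots,e_n\}$. Suppose every $B_j+e_j$ is closed. Assign $S$ and these sets according to a perfect matching of the state. Every agent has cost at most $2\le\gamma$ and finds every bundle costly, so we are done. Otherwise, move into $B_j$ one chore $e_j$ for which $B_j+e_j$ is open, using (F2).

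\smallskip
\emph{Probe} (when $c_p(S)=1$ and $|V|\le n-2$). Consider giving $S\cup V$ to $p$ and matching $Z$ to the other bundles. This allocation is $\frac1\gamma$-$\EFX$ unless $c_p((S\cup V)-t)\ge n-1$ for some $t\in S\cup V$. In that case, binary marginals force
\begin{equation}\label{eq:probe}
|V|=n-2,\qquad t\in S,\qquad c_p(S-t)=1,\qquad c_p(S-t+e)=2\ \text{ for all }e\in V.
\end{equation}
The operation reports $t$ and changes nothing.

\smallskip
\emph{Trim} (when $c_p(S)\ge2$ and $|V|\le n-2$). Here $S$ is heavy for everyone. If every $S-t$ is free for $q$, then $q$ retires with $S$, and we finish by (F1) and Lemma~\ref{lem:safe}. Otherwise, move to $V$ a chore $t\in S$ for which $S-t$ is costly for $q$. The new $C$ is $S-t$ if $c_p(S-t)=1$, and $C-t$ otherwise. In both cases it is costly for $p$ and light for someone.

\smallskip
\emph{Stage 1: reserving a bundle for $p$.} Start with $S=C$ equal to $p$'s matched bundle and $V=U$. Since $Z$ is tight, $S$ is closed. Probe to obtain $t$. If $S-t$ is closed, move $t$ to $V$, set $C$ to the new $S$, Absorb, and repeat.

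Since $S$ shrinks, eventually $S-t$ is open. Set $R=S-t$ and $f=t$. We now have a state whose bundles are all open and include $R$, and whose pool has $n-1$ chores and includes $f$. Moreover, $R+f$ is closed and $c_p(R+f)=1$.

From now on, Absorb always pairs $f$ with $R$. As $R+f$ is closed, Absorb never changes $R$ or moves $f$, unless it finishes.

\smallskip
\emph{Stage 2: making bundles costly for $q$.} Each round starts with a state whose bundles are all open and include $R$, and whose pool has at most $n-1$ chores and includes $f$. By (F1), some bundle other than $R$ is free for $q$. Add pool chores other than $f$ to it, one at a time, until it is costly for $q$. Such a chore is always available: while the bundle is free for $q$ we have a state, so the pool has at least $n-2\ge2$ chores.

Let $S$ be the resulting set, $C$ the set just before the last addition, and $V$ the remaining pool. While $S$ is closed, do the following.
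\begin{enumerate}
\item If $|V|=n-1$, Absorb.
\item If $c_p(S)=1$, Probe to obtain $t$. Set $C=S-t$, and exchange $t$ with some $e\in V-f$. By~\eqref{eq:probe}, the new $S$ has $c_p(S)=2$. If it is open, we finish as follows. By (F1), match $Z$ to $S$ and the bundles $B_j\ne R$. Give $R\cup V$ to $p$. Her cost is at most $c_p(R+f)+(n-3)=\gamma$, and she finds every bundle costly.
\item Trim.
\end{enumerate}
Each iteration shrinks $S$ by one chore and leaves it costly for $p$ and $q$. So, unless we finish, $S$ becomes open while remaining costly for $q$. Then $S,B_2,\dots,B_n$ and the pool $V$ form the state for the next round.

The other bundles only grow during a round. Hence, each round increases the number of bundles costly for $q$, and we finish within $n$ rounds of $O(m)$ operations each.
\end{proof}

\begin{theorem}\label{thm:alg}
For $n\ge4$ agents whose costs have binary marginals, a $\frac1{n-2}$-$\EFX$ allocation always exists and can be computed in polynomial time with value queries.
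\end{theorem}
\begin{proof}
Begin with empty bundles and zero thresholds. Apply growth steps until $|U|\le n-1$. If the level is at least two, use Lemma~\ref{lem:exit}. Otherwise, run Algorithm~\ref{alg:trim} with $L=n-1$ and an agent $q$ of threshold zero. An empty pool, which includes type (B), gives an envy-free allocation. In type (C), agent $q$ retires and Lemma~\ref{lem:safe} applies.

In the remaining case there is a tight set $N'$. Apply growth steps while $|U|\ge|N'|$. If the level rises, repeat the procedure from the new state; this happens at most twice. Otherwise, $N'$ remains tight and $|U|\le n-2$. At level zero, apply Lemma~\ref{lem:safe} on $N'$. At level one, apply Lemma~\ref{lem:exit}(iii) or Lemma~\ref{lem:last}.
\end{proof}

\subsection{Three Agents}

For $n=3$ there is no slack for a direct completion, and we use an extremal argument. As in the three-agent theorem for additive goods~\cite{CGM}, progress is measured from the viewpoint of one fixed agent.

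Throughout this subsection, assume for a contradiction that a given three-agent instance has no $\EFX$ allocation. In a partition, a bundle is \emph{feasible} for an agent if holding it would satisfy her $\EFX$ condition. Her cheapest bundles are always feasible. A chore $x\in A$ is \emph{null} in $A$ for $i$ if $c_i(A-x)=c_i(A)$.

\begin{definition}
A partition $(S,T,B)$ of the chores is a \emph{$p$-jam} if $S$ is feasible for agent $p$ and
\[
c_i(S)\ge c_i(T)=c_i(B)+1\qquad\text{for both agents }i\ne p.
\]
Its \emph{weight} is $2c_1(B)$ if $p=1$, and $2c_1(B)+1$ otherwise. A jam is \emph{extremal} if it has maximum weight and, subject to that, maximum $|B|$.
\end{definition}

\begin{lemma}\label{lem:jam}
A jam exists. If some state on $[3]$ with thresholds $(\ell_i)$ has a bundle heavy for agent $1$, then some jam has weight greater than $2\ell_1$.
\end{lemma}
\begin{proof}
Starting from any state, apply growth steps until $|U|\le2$, and run Algorithm~\ref{alg:trim} with $L=2$ and $q=1$. The pool is never empty, as there is no envy-free allocation. If we obtain a tight set $N'$, apply growth steps while $|U|\ge|N'|$, and start over if a threshold rises. Thresholds are at most $m$, so we end in type (C) or with $1\le|U|<|N'|\le2$.

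In either case, relative to the final thresholds, some agent $p$ has a set $S$ that is heavy for the other two and is light for her after any removal. The other two can be matched to the remaining bundles $B,B'$. At most one chore $e$ is left, and one must be left since there is no $\EFX$ allocation.

Suppose an agent $i\ne p$ finds one of $B,B'$ heavy. Adding $e$ to her matched bundle then gives an $\EFX$ allocation. So both bundles are light for both agents. Name them so that $c_1(B)\ge c_1(B')$. The set $B'+e$ is heavy for both agents, as otherwise we again have an $\EFX$ allocation. Thus $(S,B'+e,B)$ is a $p$-jam.

For the second claim, start from the given state. The weight exceeds $2\ell_1$ if agent $1$'s threshold has risen or if $p\ne1$. Otherwise, a bundle heavy for agent $1$ has persisted. It is one of $B,B'$, so $c_1(B)>\ell_1$.
\end{proof}

\begin{lemma}\label{lem:structure}
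Every extremal $p$-jam $(S,T,B)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every agent has the same cost for $S$ as for $T$, and $c_p(T)\le c_p(B)$.
\item In each of $S$ and $T$, every agent has a null chore, and no chore is null for two agents.
\item $p=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=[3]-p$, and set $\ell_i=c_i(B)$ for $i\in Z$. Suppose we move a chore $x$ from $S$ or $T$ to $B$. Neither of the following can hold afterwards.
\begin{enumerate}[label=(\alph*)]
\item \emph{The first two bundles are heavy for both agents of $Z$, one is feasible for $p$, and the other costs each $i\in Z$ exactly $\ell_i+1$.} If $B+x$ is light for both, we have a $p$-jam of no smaller weight with a larger last bundle. If it is heavy for $i$, give $p$ her feasible bundle, $i$ the other one, and the third agent $B+x$. This is $\EFX$.
\item \emph{The reduced bundle is heavy for exactly one $i\in Z$, and the unchanged bundle is feasible for $p$.} Give $p$ the unchanged bundle, $i$ the bundle $B+x$, and the third agent the reduced bundle. This is $\EFX$.
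\end{enumerate}

Let $\mu=\max_{x\in S}c_p(S-x)$. Feasibility gives $\mu\le\min\{c_p(T),c_p(B)\}$. The bundle $T$ is infeasible for each agent of $Z$, since the other could take $B$. So each has a null chore in $T$. Move any such chore $g$ to $B$. By (a) and (b), $S$ ceases to be feasible for $p$. Hence $c_p(T)=\mu$ and $c_p(T-g)=\mu-1$.

Now instead move any $s\in S$ with $c_p(S-s)=\mu$. Both $S-s$ and $T$ are then cheapest for $p$. By (a) and (b), $S-s$ is light for both agents of $Z$. So $c_i(S)=\ell_i+1$ for $i\in Z$, and $(T,S,B)$ is also an extremal $p$-jam. Applying the preceding paragraph to it gives
\[
\mu\le c_p(S)=\max_{x\in T}c_p(T-x)\le\mu.
\]
This proves (i). It also shows that every agent has a null chore in each of $S,T$, and that a chore null for $p$ is null for nobody else. If a chore were null for both agents of $Z$, moving it would leave a bundle cheapest for $p$, contradicting (a). This proves (ii).

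For (iii), suppose $Z=\{1,j\}$. Choose $g\in S$ and $g'\in T$ null for agent $1$. By (ii), each of $S-g$ and $T-g'$ costs agents $1,j,p$ exactly $\ell_1+1,\ell_j,\mu-1$, respectively.

If $B+g$ is light for agent $1$, then giving $B+g+g'$ to $1$, $T-g'$ to $j$, and $S-g$ to $p$ is envy-free. So $B+g$ is heavy for agent $1$. If it is light for $j$, then giving $T$ to $1$, $B+g$ to $j$, and $S-g$ to $p$ is envy-free. So it is heavy for $j$ as well. But then $(B+g,T,S-g)$ is a $1$-jam of weight $2\ell_1+2$, contradicting extremality.
\end{proof}

\begin{theorem}\label{thm:three}
For three agents whose costs have binary marginals, an $\EFX$ allocation always exists.
\end{theorem}
\begin{proof}
Suppose not. Among the extremal jams, which are all $1$-jams, choose $(S,T,B)$ maximizing $\mu=c_1(T)$. Set $\ell_1=\mu$, and set $\ell_i=c_i(B)$ for $i\in Z=\{2,3\}$.

Let $s\in S$ be null for agent $1$, and put $R=S-s$. By Lemma~\ref{lem:structure}, $c_i(R)=\ell_i$ for all three agents. In the partition $(T+s,R,B)$, the last two bundles are cheapest for both agents of $Z$. So $T+s$ is infeasible for agent $1$, and $c_1(T+s-t)=\mu+1$ for some $t\in T$. This $t$ is null in $T$ for agent $1$. With $X=T-t$, we therefore have
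\[
c_i(R)=c_i(X)=\ell_i\ \text{ for all }i,\qquad c_1(X+s)=\mu+1 .
\]

\smallskip
\noindent\emph{Case 1: $c_1(B)>\mu$.} Consider the partitions $(P,Q,B)$ such that
\[
c_1(P)\in\{\mu,\mu+1\},\quad c_1(Q)=\mu+1,\qquad c_i(P)\ge\ell_i,\quad c_i(Q)\in\{\ell_i,\ell_i+1\}\quad(i\in Z).
\]
One is $(R+t,X+s,B)$. Choose one with $|Q|$ minimum.

The bundle $P$ is cheapest for agent $1$, and $B$ is cheapest for the other two. So $Q$ is heavy for both agents of $Z$, or there would be an envy-free allocation. If $P$ is also heavy for both, then $(P,Q,B)$ is an extremal jam, contradicting the choice of $\mu$.

Thus the agents of $Z$ can take $P$ and $B$ without envy, and $Q$ must be infeasible for agent $1$. This forces $c_1(P)=\mu$ and $c_1(Q-g)=\mu+1$ for some $g\in Q$. Now $(P+g,Q-g,B)$ contradicts the minimality of $|Q|$.

\smallskip
\noindent\emph{Case 2: $c_1(B)=\mu$.} The maximum weight is $2\mu$, which has two consequences.
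\begin{enumerate}[label=(\Roman*)]
\item No state with thresholds $(\ell_i)$ has a bundle heavy for agent $1$, by Lemma~\ref{lem:jam}.
\item No jam whose last bundle contains $B$ has a bundle heavy for agent $1$. Indeed, such a jam is extremal, its last bundle equals $B$, and Lemma~\ref{lem:structure} applies.
\end{enumerate}
Consider the partitions $(P,Q,B')$ such that
\begin{itemize}
\item $B'\supseteq B$, and $c_i(B')=\ell_i$ and $c_i(Q)=\ell_i+1$ for all $i$;
\item for some $x\in P$, we have $c_i(P-x)\ge\ell_i$ for all $i$, with equality for at least two agents.
\end{itemize}
One is $(R+t,X+s,B)$: if $X+s$ were light for someone, then $R,X+s,B$ would form a state contradicting (I). Choose one with $|Q|$ minimum. If $g\in Q$ is null for agent $1$, then $Q-g$ is heavy for everyone. Otherwise, $P-x,Q-g,B'$ would form a state contradicting (I).

Suppose $P$ is light for at least two agents. Then the agents of $Z$ can take $P$ and $B'$ without envy, so $Q$ has a null chore $g$ for agent $1$. The partition $(P+g,Q-g,B')$ contradicts minimality. If $P$ is light for exactly one agent $j$, then $(P,Q,B')$ is a $j$-jam contradicting (II). Hence $P$ is heavy for everyone, and $c_i(P)=\ell_i+1$ for at least two agents.

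Suppose $Q$ has no null chore for agent $1$, so that it is feasible for her. By (II), $(Q,P,B')$ is not a $1$-jam. Hence $c_i(P)\ge\ell_i+2$ for some $i\in Z$. Then $P-x$ is heavy for $i$ and light for the other agent $j\in Z$. Giving $Q$ to $1$, $P-x$ to $j$, and $B'+x$ to $i$ is $\EFX$, a contradiction.

So $Q$ has a null chore $g$ for agent $1$. There are three possibilities for $B'+g$.
\begin{itemize}
\item It is light for everyone. Then $(P,Q-g,B'+g)$ contradicts minimality.
\item It is heavy for exactly one agent $j$. If $c_j(P)=\ell_j+1$, then $(P,Q-g,B'+g)$ is a $j$-jam. Otherwise, $(Q-g,P,B'+g)$ is a $j$-jam. Either contradicts (II).
\item It is heavy for at least two agents. Fix two such agents. One of them has $c_i(P)=\ell_i+1$. Give her $P$, give $Q-g$ to the other, and give $B'+g$ to the third agent. This allocation is envy-free.
\end{itemize}
Every possibility is a contradiction, which proves the theorem.
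\end{proof}

Theorems~\ref{thm:tight}, \ref{thm:alg}, and~\ref{thm:three} together determine the optimal factor.

\begin{corollary}
For every $n\ge3$, the largest $\beta\in(0,1]$ such that every $n$-agent chore instance with binary marginals has a $\beta$-$\EFX$ allocation is $1/(n-2)$. The same holds if the costs are also required to be superadditive.
\end{corollary}

\end{document}
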